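# The size of descent sets in direct search for bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Direct search for bilevel programs with a convex, regular lower level problem rests on a descent set, a finite set containing a direction of descent for every point of a given region. We ask how large this set must be for one fixed problem with $n\ge2$ upper level variables. The region consists of the points of a compact set at which all Clarke subgradients have norm at least $\varepsilon$. The usual vector density criterion gives $O(\varepsilon^{1-n})$ directions. We show that $O(\varepsilon^{-n/2})$ suffice for $C^3$ data. If the upper level objective and the lower level optimality system are $C^s$, $s\ge2$, the exact worst-case exponent is $n/2$ for even $n$ and $(n-1)/2+1/s$ for odd $n$. For almost every linear perturbation of the upper level objective, $O(\log(1/\varepsilon))$ directions suffice, and this order cannot be improved in general. The bounds count directions, not function evaluations.

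**Keywords** Bilevel programming · Nonsmooth optimization · Direct search · Descent set · Descent cone

## 1 Introduction

In a bilevel programming problem, a leader selects $x\in\mathbb R^n$ and a follower responds with a solution $y(x)\in\mathbb R^m$ of

$$f(x,y)\to\min_y,\qquad g(x,y)\le0,\quad h(x,y)=0. \tag{1.1}$$

When the response is unique, the leader has to solve

$$\mathcal F(x):=F(x,y(x))\to\min_x. \tag{1.2}$$

We use three standard regularity conditions at a solution $y$ of (1.1).

- **(MFCQ)** The gradients $\nabla_yh_j$ are linearly independent, and some vector orthogonal to them has a negative scalar product with $\nabla_yg_i$ for every active $i$.
- **(CRCQ)** Every subfamily of these equality and active inequality gradients has constant rank near $(x,y)$.
- **(SSOC)** For every Lagrange multiplier, the Hessian of the Lagrangian with respect to $y$ is positive definite on the subspace orthogonal to all $\nabla_yh_j$ and to those $\nabla_yg_i$ whose multiplier is positive.

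Throughout, $n\ge2$ and $s\ge2$ are integers, and $X\subset\mathbb R^n$ is compact, for instance a bounded level set of $\mathcal F$.

**Assumption $\mathrm A_s$** *For every $x$, problem (1.1) is convex and has a solution satisfying (MFCQ), (CRCQ) and (SSOC). The function $f$ is $C^2$, and $F,g,h,\nabla_yf,\nabla_yg,\nabla_yh$ are $C^s$.*

The smoothness requirement holds, in particular, for $C^{s+1}$ data. Under this assumption the response is unique and $\mathcal F$ is locally Lipschitz. Let $\partial\mathcal F(x)$ be its Clarke subdifferential and $\mathcal F^\circ(x;d)=\max\{\xi^\top d:\xi\in\partial\mathcal F(x)\}$ its generalized directional derivative [6]. Put

$$\mu(x):=\operatorname{dist}(0,\partial\mathcal F(x)),\qquad X_\varepsilon:=\{x\in X:\mu(x)\ge\varepsilon\}.$$

A point is *stationary* if $\mu(x)=0$.

**Definition 1.1** A set $D\subset\mathbb R^n$ is a *descent set* on $S$ if for each $x\in S$ some $d\in D$ satisfies $\mathcal F^\circ(x;d)<0$. We write $N(\varepsilon)$ for the least cardinality of a descent set on $X_\varepsilon$.

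Mersha and Dempe [14] base their direct search algorithms on the existence of a finite descent set on $S(\delta)$, the set of points of $X$ at distance at least $\delta$ from all stationary points. Since $\mu$ is lower semicontinuous, each $S(\delta)$ lies in some $X_\varepsilon$. They recognize descent sets by comparing the vector density of $D$ with the aperture of the narrowest descent cone, which leads to $N(\varepsilon)=O(\varepsilon^{1-n})$.

This criterion provides for a narrow cone around every direction of the sphere. Can a single bilevel problem have narrow descent cones in that many positions, and how many directions does it really need? Define

$$e(n,s):=\begin{cases}n/2,& n\text{ even},\\ (n-1)/2+1/s,& n\text{ odd}.\end{cases}$$

Under Assumption $\mathrm A_s$ we prove the following.

1. Every problem has $N(\varepsilon)=O(\varepsilon^{-n/2})$ (Theorem 4.3).
2. The largest possible value of $\limsup_{\varepsilon\downarrow0}\log N(\varepsilon)/\log(1/\varepsilon)$ is exactly $e(n,s)$. For $C^\infty$ data it is $\lfloor n/2\rfloor$ (Corollary 4.7).
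3. For almost every linear perturbation of $F$ in $x$, we have $N(\varepsilon)=O(\log(1/\varepsilon))$ (Theorem 4.9). For one problem with polynomial data, all small perturbations need this many directions (Example 4.10).

All upper bounds are achieved by one random construction that has no parameters.

Below, $B$ is the closed Euclidean unit ball and $0<\varepsilon\le1/2$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on the problem, including $n$, $s$ and $X$, but not on $\varepsilon$.

## 2 Piecewise differentiable functions and their subdifferentials

By a theorem of Ralph and Dempe [18], $y(\cdot)$ is locally a continuous selection of finitely many functions. Each is obtained by applying the implicit function theorem to a system consisting of stationarity of the Lagrangian in $y$, the equations $h=0$, and some of the equations $g_i=0$. These systems are $C^s$ under Assumption $\mathrm A_s$. Hence $\mathcal F$ is locally a continuous selection of finitely many $C^s$ functions $\theta_i$.

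For such a function, $\partial\mathcal F(x)$ is the convex hull of the gradients $\nabla\theta_i(x)$ with $x\in\operatorname{cl}\operatorname{int}\{\theta_i=\mathcal F\}$ [20]. These indices are called essentially active. Cover $X$ by finitely many small closed balls, and sort the points of $X$ in each ball by their set of essentially active indices. This gives the following decomposition.

**Lemma 2.1** *The set $X$ is a finite union of Borel sets $Z$, called sheets, with the following property. Each sheet lies in a closed ball $V$, and there are $C^s$ functions $\theta_0,\dots,\theta_b$ on a neighborhood of $V$ such that*

$$\mathcal F(x)=\theta_0(x)=\dots=\theta_b(x),\qquad \partial\mathcal F(x)=\operatorname{conv}\{\nabla\theta_0(x),\dots,\nabla\theta_b(x)\} \tag{2.1}$$

*for all $x\in Z$.*

Let $L\ge1$ be a common Lipschitz constant of all the gradients $\nabla\theta_i$ on their balls. The function $\mathcal F$ need not be weakly convex. Nevertheless, Minty's device for monotone operators [15] applies on each sheet.

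**Lemma 2.2** *If $x,x'$ belong to the same sheet, $\xi\in\partial\mathcal F(x)$ and $\xi'\in\partial\mathcal F(x')$, then*

$$\|(\xi+2Lx)-(\xi'+2Lx')\|\ge L\|x-x'\|. \tag{2.2}$$

*Proof* Every $\theta_i$ agrees with $\mathcal F$ at both points. Taylor's formula and a convex combination therefore give

$$\mathcal F(x')-\mathcal F(x)\ge\xi^\top(x'-x)-\tfrac L2\|x'-x\|^2.$$

Adding the inequality with the two points exchanged yields $(\xi-\xi')^\top(x-x')\ge-L\|x-x'\|^2$. Now add $2L\|x-x'\|^2$ to both sides and use the Cauchy–Schwarz inequality. □

## 3 Direct search methods and descent sets

For a smooth function every positive spanning set is a descent set, so $n+1$ directions suffice for all $\varepsilon$; see the survey [12]. Finite sets of directions are also effective for special kinds of nonsmoothness. Bogani, Gasparo and Papini [5] treat functions that are smooth on the members of a finite family of polyhedra. Beck and Hallak [4] treat the difference of a smooth and a convex function.

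For general Lipschitz functions, Popović and Teel [17] proved that finite descent sets exist on compact sets without stationary points, and related vector density to aperture. Their approach was carried over to bilevel programs in [14]. Mesh adaptive direct search [3] uses asymptotically dense directions, as do the methods of Diouane, Kungurtsev, Rinaldi and Zeffiro [7] for nonsmooth bilevel problems. The recent complexity bound of Palmieri, Rinaldi and Shashaani [16] contains the factor $\varepsilon^{1-n}$, the cost of hitting a spherical cap of radius of order $\varepsilon$. Kornowski [13] shows that deterministic algorithms may need exponentially many queries in $n$ to find one Goldstein descent direction. These complexity results concern the cost of finding directions for an unknown function. We know of no earlier general bound on $N(\varepsilon)$ for problem (1.2) that is better than $O(\varepsilon^{1-n})$.

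A set that must serve all problems at once cannot improve on that order. The function $\varepsilon x_1+|x_2|+\dots+|x_n|$ is of the form (1.2), see (4.8) below. It has $\mu(0)=\varepsilon$, and its descent directions at the origin occupy a fraction $O(\varepsilon^{n-1})$ of the sphere. Averaging over rotations shows that a set serving all its rotated copies has $\gtrsim\varepsilon^{1-n}$ elements.

The role of $N(\varepsilon)$ in direct search comes from a standard argument. Let $X=\{x:\mathcal F(x)\le\mathcal F(x_0)\}$ be compact and let $D$ be a finite descent set on $X_\varepsilon$. Move from $x_k$ to $x_k+t_kd$ if some $d\in D$ decreases $\mathcal F$ by more than $t_k^2$, keeping the step size. Otherwise halve the step size. Since $\mathcal F$ is bounded below, infinitely many iterations are unsuccessful and $t_k\to0$. At any accumulation point $\bar x$ of the unsuccessful iterates, $\mathcal F^\circ(\bar x;d)\ge0$ for all $d\in D$. Thus $\mu(\bar x)<\varepsilon$.

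We adapt the directions to the problem as follows. Let $d_1,d_2,\dots$ be independent and uniformly distributed on the unit sphere. Almost surely this list is dense, so

$$\iota(x):=\min\{i:\mathcal F^\circ(x;d_i)<0\}$$

is finite at every nonstationary point. For a set $S$ of such points,

$$D(S):=\{d_{\iota(x)}:x\in S\}$$

is a descent set on $S$. For Borel $S$, the event $i\in\iota(S)$ is a projection of a Borel set, so $|D(S)|$ is measurable. In particular,

$$N(\varepsilon)\le\mathbb E|D(X_\varepsilon)|.$$

The directions can also be collected only as they are needed.

> **Algorithm 1** Growing a descent set
>
> **Initialization:** Fix the random list $d_1,d_2,\dots$ and set $D:=\emptyset$.
>
> **Step 1:** Receive a nonstationary point $x\in X$.
>
> **Step 2:** If $\mathcal F^\circ(x;d)\ge0$ for all $d\in D$, add $d_{\iota(x)}$ to $D$. Go to Step 1.

As long as the received points lie in $X_\varepsilon$, we have $D\subset D(X_\varepsilon)$. This holds however many points are received, even if they are chosen with knowledge of the list.

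## 4 The size of descent sets for bilevel programming problems

We measure descent cones by their solid angle. For $t\in\mathbb R$ put

$$C_t(x):=\{d\ne0:\mathcal F^\circ(x;d)<t\|d\|\},$$

so that $C_0(x)$ is the descent cone. For a cone $C$, let $\nu(C):=\operatorname{vol}(C\cap B)/\operatorname{vol}B$. This is the probability that $d_1\in C$.

The first lemma shows that a small solid angle forces a large subdifferential. A similar use of polarity appears in work on polytope approximation by Arya, da Fonseca and Mount [2].

**Lemma 4.1** *There is a constant $c_n>0$ such that, whenever $\mu(x)\ge4\eta>0$,*

$$\nu(C_\eta(x))\le2^n\nu(C_{-\eta}(x)), \tag{4.1}$$

$$\nu(C_{-\eta}(x))\ge\frac{c_n\eta^n}{\operatorname{vol}\big(\partial\mathcal F(x)+\frac\eta2B\big)}. \tag{4.2}$$

*Proof* Let $u$ be the unit vector opposite to the shortest subgradient. Then $\mathcal F^\circ(x;u)=-\mu(x)\le-4\eta$. Put $W:=\{w\in B:\mathcal F^\circ(x;w)\le\eta\}$. For $w\in W$, the vector $d=(u+w)/2$ lies in $B$, and sublinearity gives $\mathcal F^\circ(x;d)\le-3\eta/2$. Hence

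$$\nu(C_{-\eta}(x))\ge2^{-n}\operatorname{vol}W/\operatorname{vol}B. \tag{4.3}$$

Since $C_\eta(x)\cap B\subset W$, this proves (4.1).

Let $P:=\partial\mathcal F(x)+\frac\eta2B$ and $Q:=P-P$, and let $Q^*$ be the polar body of $Q$. A vector $w$ belongs to $\eta Q^*$ exactly when

$$\mathcal F^\circ(x;w)+\mathcal F^\circ(x;-w)+\eta\|w\|\le\eta.$$

The sum of the first two terms is nonnegative. So $\|w\|\le1$, and at least one of $w,-w$ lies in $W$. Thus $\operatorname{vol}W\ge\frac12\eta^n\operatorname{vol}Q^*$.

For a symmetric convex body, John's theorem gives $\operatorname{vol}Q\cdot\operatorname{vol}Q^*\ge n^{-n/2}(\operatorname{vol}B)^2$. The Rogers–Shephard inequality gives $\operatorname{vol}Q\le4^n\operatorname{vol}P$. See [19] for both. Together with (4.3), these estimates prove (4.2). □

By an *$\eta$-net* of $S\subset X$ we mean a maximal subset whose points have pairwise distances greater than $\eta/L$. It is finite. The next lemma is a form of the alteration method [1]: the first $K$ directions serve the wide cones, and the remaining cones are paid for separately.

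**Lemma 4.2** *Let $Z$ be a sheet, $S\subset Z\cap X_{4\eta}$ a Borel set, and $E$ an $\eta$-net of $S$. Put $v(x):=\nu(C_{-\eta}(x))$. For every integer $K\ge0$,*

$$\mathbb E|D(S)|\le K+2^n\sum_{x\in E}\exp(-Kv(x)).$$

*Proof* Each $x'\in S$ is within distance $\eta/L$ of some $x\in E$. By (2.1), $|\mathcal F^\circ(x';d)-\mathcal F^\circ(x;d)|\le\eta\|d\|$, and so

$$C_{-\eta}(x)\subset C_0(x')\subset C_\eta(x).$$

Therefore $\iota(x')=i$ implies that $d_i\in C_\eta(x)$ and $d_1,\dots,d_{i-1}\notin C_{-\eta}(x)$. The latter event depends only on $x$ and $i$. By (4.1), its probability is at most $2^nv(x)(1-v(x))^{i-1}$. The sum over $i>K$ is $2^n(1-v(x))^K\le2^n\exp(-Kv(x))$. Sum over $x\in E$ and add $K$ for the first $K$ indices. □

We can now prove the first upper bound.

**Theorem 4.3** *Under Assumption $\mathrm A_2$, we have $N(\varepsilon)\le\mathbb E|D(X_\varepsilon)|=O(\varepsilon^{-n/2})$.*

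*Proof* It suffices to treat $S=Z\cap X_\varepsilon$ for one sheet $Z$. Let $\eta=\varepsilon/4$ and let $E$ be an $\eta$-net of $S$. By Lemma 2.2, the sets

$$\partial\mathcal F(x)+2Lx+\tfrac\eta2B,\qquad x\in E,$$

are pairwise disjoint. They lie in a bounded set independent of $\varepsilon$, so their volumes have a bounded sum. Now (4.2) gives

$$\sum_{x\in E}\frac1{v(x)}\lesssim\varepsilon^{-n}.$$

Since $\exp(-t)\le1/t$ for $t>0$, Lemma 4.2 yields $\mathbb E|D(S)|\lesssim K+\varepsilon^{-n}/K$. Take $K=\lceil\varepsilon^{-n/2}\rceil$. □

For odd $n$, more smoothness lowers the exponent. Fix a sheet and set $G:=(\theta_1-\theta_0,\dots,\theta_b-\theta_0)$, with $G:=0$ if $b=0$. Then $G$ vanishes on the sheet. Let $\sigma_1(M)\ge\dots\ge\sigma_n(M)$ denote the singular values of a matrix $M$ with $n$ columns, padded with zeros.

We need a covering estimate. Its proof uses Taylor approximation and Vitushkin's counting of grid cubes, in the manner of Yomdin [21]. We also use three facts about semialgebraic sets [8, Chaps. 3 and 7].

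- The members of a semialgebraic family of sets have a uniformly bounded number of connected components.
- In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$ and monotone.
- A semialgebraic map on a subset of $\mathbb R^i$ is $C^1$ on an open set whose complement in the domain is a null set.

All cubes below are closed and parallel to the axes.

**Lemma 4.4** *For each $\beta>0$ there is a constant $c_\beta$ with the following property. If $0\le l\le n$ and $1\ge\tau_1\ge\dots\ge\tau_l>0$, then*

$$Y:=\{x\in V:G(x)=0,\ \sigma_j(\nabla G(x))\ge\tau_j\text{ for }j\le l\}$$

*can be covered by at most*

$$c_\beta\,\varepsilon^{-(n-l)-\beta}(\tau_1\cdots\tau_l)^{-1/(s-1)}$$

*cubes of side at most $\varepsilon$.*

*Proof* We first prove a claim about one subdivision. There are $A_0\ge2$ and $c_0\ge1$, depending only on $G,V,n,s$, such that the following holds. If $A\ge A_0$ is an integer, $1\le j\le l$, and $Q$ is a cube of side $r\le1$ with

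$$r^{s-1}\le\tau_jA^{-n}, \tag{4.4}$$

then $Y\cap Q$ can be covered by $c_0A^{n-j}$ cubes of side $\rho:=r/A$. In Steps 1 and 2, constants do not depend on $A$, $Q$ or the $\tau_i$.

*Step 1: Projections.* Let $P$ be the Taylor polynomial of $G$ of degree $s-1$ at a point of $Y\cap Q$. On $V\cap Q$ we have $\|G-P\|\le c_1r^s$ and $\|\nabla G-\nabla P\|\le c_1r^{s-1}$. By (4.4), the last bound is at most $\tau_j/2$ if $A_0$ is large. Hence $Y\cap Q$ lies in the compact set

$$T:=\{x\in Q:\|P(x)\|\le c_1r^s,\ \sigma_j(\nabla P(x))\ge\tau_j/2\}.$$

All such sets belong to one semialgebraic family, whose parameters are the cube, the coefficients of $P$ and the two thresholds.

For $I\subset\{1,\dots,n\}$ with $|I|=i$, let $\pi_I$ be the projection onto the coordinates in $I$. We show that

$$\rho^{-i}\operatorname{vol}_i(\pi_IT)\lesssim A^{n-j}, \tag{4.5}$$

where the left side is $1$ for $I=\emptyset$. For $i\le n-j$, this follows from $T\subset Q$.

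Let $i>n-j$. For $z\in\pi_IT$, let $\varphi(z)$ be the lexicographically least point of $T$ that projects to $z$. These maps again form a semialgebraic family. Almost everywhere $\varphi$ is differentiable, and $\|\nabla\varphi(z)w\|\ge\|w\|$ because $\pi_I\circ\varphi$ is the identity. The range of $\nabla\varphi(z)$ has dimension $i>n-j$. It therefore contains a nonzero vector in the span of the $j$ leading right singular vectors of $\nabla P(\varphi(z))$. Consequently

$$\|\nabla(P\circ\varphi)(z)\|\ge\tau_j/2\quad\text{for almost all }z\in\pi_IT.$$

On each line parallel to a coordinate axis, each component of $P\circ\varphi$ is bounded in absolute value by $c_1r^s$ and has a bounded number of intervals of monotonicity. The integral of the absolute value of its derivative along that line is thus $\lesssim r^s$. By Fubini's theorem,

$$\tfrac12\tau_j\operatorname{vol}_i(\pi_IT)\le\int_{\pi_IT}\|\nabla(P\circ\varphi)\|\,dz\lesssim r^{s+i-1}.$$

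With (4.4) this gives $\rho^{-i}\operatorname{vol}_i(\pi_IT)\lesssim A^{i-n}\le1$, and (4.5) follows.

*Step 2: Counting cubes.* Translate the cubical grid of mesh $\rho$ by a uniformly random vector in $[0,\rho]^n$. Call the affine hull of a face of a grid cube a flat, counting the cube as one of its own faces. Among the flats that fix exactly the coordinates in $I$, the expected number meeting $T$ is the left side of (4.5). So for some translation, $\lesssim A^{n-j}$ flats meet $T$.

For each cube meeting $T$, select a face of least dimension that meets $T$. Its relative boundary misses $T$. Its relative interior therefore contains a whole connected component of the intersection of $T$ with its flat. Each flat has a bounded number of such components, distinct faces have disjoint relative interiors, and each face belongs to at most $2^n$ cubes. This proves the claim.

*Step 3: Iteration.* Fix $A\ge A_0$ with $c_0\le A^\beta$, and let $k_0:=\lceil\log_A(1/\varepsilon)\rceil$. Start from a bounded number of unit cubes covering $V$. At stage $k=0,\dots,k_0-1$ the cubes have side $r=A^{-k}$. Let $j(k)$ be the largest $j\le l$ satisfying (4.4), or $0$ if there is none. Passing to the next stage multiplies the number of cubes by at most $c_0A^{n-j(k)}$. This is the claim if $j(k)\ge1$, and plain subdivision otherwise.

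For a given $j$, condition (4.4) fails at no more than $\log_A(1/\tau_j)/(s-1)+n+1$ stages. Hence

$$\sum_{k<k_0}(n-j(k))\le(n-l)k_0+\frac1{s-1}\sum_{j\le l}\log_A\frac1{\tau_j}+n(n+1).$$

Since $c_0^{k_0}\le A^{\beta k_0}$ and $A^{k_0}\le A/\varepsilon$, the stated bound follows. □

**Theorem 4.5** *Let $n$ be odd and let Assumption $\mathrm A_s$ hold. For every fixed $\beta>0$,*

$$N(\varepsilon)\le\mathbb E|D(X_\varepsilon)|=O\big(\varepsilon^{-e(n,s)-\beta}\big).$$

*Proof* Write $n=2\kappa+1$ and $e=\kappa+1/s$. Take $Z,S,\eta,E$ as in the proof of Theorem 4.3, and put $\sigma_j(x):=\sigma_j(\nabla G(x))$. By (2.1), $\partial\mathcal F(x)-\nabla\theta_0(x)$ lies in the image of a unit ball under $\nabla G(x)^\top$. Hence $\operatorname{vol}(\partial\mathcal F(x)+\frac\eta2B)\le\prod_j(2\sigma_j(x)+\eta)$, and (4.2) gives

$$v(x)\gtrsim\prod_{j=1}^n\frac{\varepsilon}{\max\{\sigma_j(x),\varepsilon\}}. \tag{4.6}$$

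For $x\in E$, let $l$ be the number of indices with $\sigma_j(x)\ge\varepsilon$. For $j\le l$, let $\tau_j$ be the largest of the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ not exceeding $\min\{\sigma_j(x),1\}$. Since $\nabla G$ is bounded on $V$, we have $\tau_j\le\sigma_j(x)\lesssim\tau_j$. The data $(l,\tau_1,\dots,\tau_l)$ divide $E$ into $O(\log^n(1/\varepsilon))$ classes.

Fix a class and write $k:=n-l$ and $\tau_1\cdots\tau_l=\varepsilon^t$, where $t\ge0$. Put

$$a_1:=k+\frac t{s-1},\qquad a_2:=n-k-t.$$

A cube of side $\varepsilon$ contains a bounded number of points of $E$. By Lemma 4.4, the class therefore has $\lesssim\varepsilon^{-a_1-\beta}$ points. By (4.6), they satisfy $v(x)\gtrsim\varepsilon^{a_2}$. Moreover,

$$\min\{a_1,a_2\}\le e. \tag{4.7}$$

Indeed, if $k\ge\kappa+1$, then $a_2\le\kappa$. If $k\le\kappa$, then

$$\min\{a_1,a_2\}\le\frac{(s-1)a_1+a_2}s=\frac{(s-2)k+n}s\le\kappa+\frac1s.$$

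Apply Lemma 4.2 with $K=\lceil\varepsilon^{-e-\beta}\rceil$. Since $|E|\lesssim\varepsilon^{-n}$, the classes with $a_2\le e$ contribute $\lesssim\varepsilon^{-n}\exp(-c\varepsilon^{-\beta})$ for some $c>0$, which is bounded. By (4.7), the other classes together have $\lesssim\varepsilon^{-e-\beta}\log^n(1/\varepsilon)$ points. Thus $\mathbb E|D(S)|\lesssim\varepsilon^{-e-2\beta}$, and $\beta$ was arbitrary. □

We turn to lower bounds. If $\psi:\mathbb R^n\to\mathbb R$ and $\Phi:\mathbb R^n\to\mathbb R^m$ are $C^s$, then $\psi+\|\Phi\|_1$ is the function $\mathcal F$ of the bilevel problem with

$$f(x,y)=\tfrac12\|y-\Phi(x)\|^2,\qquad g(x,y)=-y,\qquad F(x,y)=\psi(x)+\sum_i\big(2y_i-\Phi_i(x)\big). \tag{4.8}$$

Indeed, $y_i(x)=\max\{\Phi_i(x),0\}$. The follower's objective is strongly convex and the constraint gradients are linearly independent, so Assumption $\mathrm A_s$ holds. Here $\mathcal F$ is a maximum of finitely many smooth functions, and at a zero of $\Phi$,

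$$\mathcal F^\circ(x;d)=\nabla\psi(x)^\top d+\|\nabla\Phi(x)d\|_1. \tag{4.9}$$

The generalized and the ordinary directional derivative coincide for these functions, so the lower bounds hold for either notion of descent.

**Theorem 4.6** *Let $n,s\ge2$, and let $\gamma$ be a positive function with $\gamma(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There are a problem satisfying Assumption $\mathrm A_s$, a box $X$, and a sequence $\varepsilon_k\to0$ such that*

$$N(\varepsilon_k)\ge\gamma(\varepsilon_k)\,\varepsilon_k^{-e(n,s)}.$$

*For even $n$, the data can be chosen $C^\infty$.*

*Proof* First let $n=2\kappa+1$. Write $x=(u,v,w)\in\mathbb R^\kappa\times\mathbb R^\kappa\times\mathbb R$ and take $X=[1,2]^\kappa\times[1,4]^\kappa\times[0,2]$. Choose $C^\infty$ functions $\chi_1,\chi_2,\dots$ with pairwise disjoint compact supports in $(1,2)$, such that $\chi_k=1$ on a nonempty open interval $J_k$. For numbers $\lambda_k>0$ and positive integers $M_k$, put $\alpha_k:=\lambda_kM_k^{-s}$ and

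$$\psi(x):=\sum_k\alpha_k\chi_k(u_1)u_1,\qquad H(x):=\sum_k\alpha_k\chi_k(u_1)\sin\frac{2\pi M_kw}{u_1}.$$

Because of the factor $M_k^{-s}$, we can fix $\lambda_k$ so small that the $k$-th terms and their derivatives up to order $s$ are bounded by $2^{-k}$ on $\{|w|\le k\}$, whatever $M_k$ is. Then $\psi$ and $H$ are $C^s$. Use (4.8) to realize

$$\mathcal F(x)=\psi(x)+\|v-u_1u\|_1+|H(x)|.$$

Fix $k$ and write $\alpha=\alpha_k$, $M=M_k$. Consider the points

$$x(u,j):=(u,\ u_1u,\ ju_1/M)\in X,\qquad u\in J_k\times[1,2]^{\kappa-1},\quad j=0,\dots,M-1.$$

For $d=(a,b,z)\in\mathbb R^\kappa\times\mathbb R^\kappa\times\mathbb R$, formula (4.9) reads

$$\mathcal F^\circ(x(u,j);d)=\alpha a_1+\|b-a_1u-u_1a\|_1+\frac{2\pi\alpha M}{u_1}\Big|z-\frac{ja_1}M\Big|.$$

Take $a=(-1,0,\dots,0)$ and choose $b,z$ so that the last two terms vanish. The value is then $-\alpha$, and $\|d\|^2\le14+4\kappa\le9n$. Hence all the points $x(u,j)$ lie in $X_{\varepsilon_k}$ for $\varepsilon_k:=\alpha/(3\sqrt n)$.

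Any descent direction at $x(u,j)$ has $a_1<0$, and we scale it so that $a_1=-1$. It then satisfies

$$\Big|z+\frac jM\Big|<\frac1{\pi M},\qquad|b_1+2u_1|<\alpha,\qquad|b_i+u_i-u_1a_i|<\alpha\quad(2\le i\le\kappa).$$

For a given direction, the first inequality allows at most one $j$. The others confine $u$ to a set of volume at most $(2\alpha)^\kappa$. Since $M=(\lambda_k/\alpha)^{1/s}$, we obtain

$$N(\varepsilon_k)\ge M|J_k|(2\alpha)^{-\kappa}=c_k\,\varepsilon_k^{-\kappa-1/s},$$

where $c_k>0$ does not depend on $M_k$. Choose $M_k$ so large that $\varepsilon_k<2^{-k}$ and $\gamma(\varepsilon_k)\le c_k$.

For $n=2\kappa$, delete $w$, $H$, $z$ and $j$. The same count gives $N(\varepsilon_k)\ge|J_k|(2\alpha_k)^{-\kappa}$, and we choose $M_k$ as before. We also take $M_k$ so large that the $k$-th term of $\psi$ has derivatives up to order $k$ bounded by $2^{-k}$. Then the data are $C^\infty$. □

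**Corollary 4.7** *Among all problems satisfying Assumption $\mathrm A_s$ and all compact sets $X$, the maximum of*

$$\limsup_{\varepsilon\downarrow0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}$$

*is $e(n,s)$. Among those with $C^\infty$ data, it is $\lfloor n/2\rfloor$.*

*Proof* Theorems 4.3 and 4.5 give the upper bounds, with $s\to\infty$ for $C^\infty$ data. Theorem 4.6 with $\gamma(\varepsilon)=1/\log(1/\varepsilon)$ shows that they are attained. For $C^\infty$ data and odd $n$, add an unused variable to the example in dimension $n-1$. □

These worst cases disappear under almost every linear perturbation. For $\zeta\in\mathbb R^n$, replace $F(x,y)$ by $F(x,y)-\zeta^\top x$. The sheets and the constant $L$ are unchanged, while $\mu$ becomes $\mu_\zeta(x)=\operatorname{dist}(\zeta,\partial\mathcal F(x))$. Generic regularity under such perturbations is known for convex and for semialgebraic functions [9, 10]. We need the following version of that idea.

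**Lemma 4.8** *Under Assumption $\mathrm A_2$, for almost every $\zeta$ there are $c>0$ and a finite set $\Sigma\subset X$ of stationary points of the perturbed problem such that*

$$\mu_\zeta(x)\ge c\min\{1,\operatorname{dist}(x,\Sigma)\}\qquad(x\in X).$$

*Here the distance to the empty set is $+\infty$.*

*Proof* Fix a sheet $Z$, and let $\Gamma$ be the closure of $\{(x,\xi):x\in Z,\ \xi\in\partial\mathcal F(x)\}$. This is a compact subset of the graph of $\partial\mathcal F$, and (2.2) holds on it by continuity. Hence $(x,\xi)\mapsto z=\xi+2Lx$ maps $\Gamma$ bijectively onto a compact set $W$, with a Lipschitz inverse $z\mapsto(x(z),\xi(z))$.

Extend $\xi(\cdot)$ to a Lipschitz map $\mathbb R^n\to\mathbb R^n$. By Rademacher's theorem and the area formula [11], the set where this map is not differentiable or has a singular derivative is sent to a null set. Take $\zeta$ outside these null sets for all sheets.

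Every $z^*\in W$ with $\xi(z^*)=\zeta$ then has an open neighborhood on which, for some $c>0$,

$$\|\xi(z)-\zeta\|\ge c\|z-z^*\|\ge c\|x(z)-x(z^*)\|\qquad(z\in W).$$

These solutions $z^*$ are isolated and form a compact set, so there are finitely many. On the rest of $W$, outside their neighborhoods, $\|\xi(z)-\zeta\|$ is bounded away from zero. Let $\Sigma$ consist of the points $x(z^*)$ from all sheets. Given $x\in Z$, choose $\xi\in\partial\mathcal F(x)$ nearest to $\zeta$ and apply these bounds at $z=\xi+2Lx$. □

**Theorem 4.9** *Let Assumption $\mathrm A_2$ hold. For almost every $\zeta\in\mathbb R^n$, the perturbed problem satisfies*

$$N(\varepsilon)\le\mathbb E|D(X_\varepsilon)|=O(\log(1/\varepsilon)),\qquad \mathbb E|D(S(\delta))|=O(\log(1/\delta))$$

*as $\varepsilon,\delta\downarrow0$. The constants may depend on $\zeta$.*

*Proof* Take $\zeta,c,\Sigma$ from Lemma 4.8. Since $\mu_\zeta$ is bounded on $X$, the set $X_\varepsilon$ is the union of $O(\log(1/\varepsilon))$ sets

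$$S=\{x\in Z:\rho\le\mu_\zeta(x)<2\rho\},$$

where $Z$ is a sheet and $\rho\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. Let $E$ be a $(\rho/4)$-net of such a set. If $2\rho\le c$, then $S$ lies in $|\Sigma|$ balls of radius $2\rho/c$, while the points of $E$ are more than $\rho/(4L)$ apart. If $2\rho>c$, they are more than $c/(8L)$ apart and lie in $X$. In both cases $|E|$ is bounded independently of $\rho$.

Lemma 4.2 with $K=0$ gives $\mathbb E|D(S)|\le2^n|E|=O(1)$, and summation proves the first bound. The second follows because $S(\delta)\subset X_{c\delta}$ for $\delta\le1$. □

The logarithm cannot be removed.

**Example 4.10** Let $X=[-1,1]^n$, $\|\zeta\|\le1/4$, and

$$\mathcal F(x)=2|x_2-x_1^2|+x_1^2+\sum_{j\ge3}x_j^2-\zeta^\top x.$$

By (4.8), this comes from a bilevel problem with polynomial data. We show that $N(\varepsilon)\ge\log_6(1/(4\varepsilon))$.

Put $t^*:=\zeta_1/(2(1-\zeta_2))$, so that $|t^*|\le1/6$. For $0<r\le1/2$, let $t=t^*+r$ and $x(r)=(t,t^2,\zeta_3/2,\dots,\zeta_n/2)\in X$. If the first two components of $d$ are $a$ and $b$, then (4.9) gives

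$$\mathcal F^\circ(x(r);d)=2|b-2ta|-\zeta_2(b-2ta)+2(1-\zeta_2)ra.$$

The direction $(-1,-2t,0,\dots,0)$ shows that $\mu(x(r))\ge r/2$.

Every descent direction at $x(r)$ has $a<0$. Scale it so that $a=-1$, and put $r_d:=-b/2-t^*$. Then $b-2ta=2(r-r_d)$, and descent implies $|r-r_d|<\frac57r$. This forces $r_d>0$ and $\frac7{12}r_d<r<\frac72r_d$. So the values of $r$ served by one direction lie in an interval whose endpoints have ratio $6$. For $\varepsilon<1/4$, a descent set on $X_\varepsilon$ must serve all $r\in[2\varepsilon,1/2]$, and the bound follows. In particular, no finite set is a descent set on all nonstationary points of $X$.

## 5 Conclusion

The narrowest descent cone is a poor guide to the number of directions that a regular bilevel problem needs. A cone of small solid angle comes from a large subdifferential, and Lemma 2.2 limits how many large subdifferentials one problem can have. Under Assumption $\mathrm A_s$, this replaces the exponent $n-1$ by the exact exponent $e(n,s)$, which is smaller for all $n\ge3$. For almost every linear perturbation, the growth is at most logarithmic. The upper bounds use only Lemma 2.1, so they hold for every function that is locally a continuous selection of finitely many $C^s$ functions.

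The results have two limitations. For odd $n$ and $s\ge3$, the exponent is exact, but we do not know whether $\beta$ can be removed from Theorem 4.5. Also, Algorithm 1 tests the sign of the generalized directional derivative, and our bounds count the directions it keeps, not the trials needed to find them. A version that uses only function values at finite step sizes remains to be found.
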